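\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\cnt}{\mathit{count}}

\begin{document}

\title{Trading repeated work for restarts in budgeted parallel search\\ on conditional Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In budgeted parallel search a worker is given one node of a tree, evaluates at most $b$ nodes of its subtree, and hands back the roots of what is left. Each returned node costs $r$ evaluations to restart. Avis and Devroye showed that on conditional Galton-Watson trees the overhead per node is of order $r/\sqrt b$. We ask how much can be saved if a worker may discard part of its work, to be done again later. For critical offspring distributions with bounded support, letting first the tree size and then $b/r$ tend to infinity, we find the least overhead of any online strategy, repeated work included, up to a factor $1+o(1)$. When $\ln b\ll r\ll b$ it is $\sqrt{\pi r/(2b\ln(b/r))}$ per node, for every such distribution. It is attained by a variant of depth first search that evaluates no node more than twice.
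\end{abstract}

\section{Introduction}

Budgeting is a method of running a sequential tree search code on many processors, used by Avis and Jordan (2015, 2017) in the programs \emph{mplrs} and \emph{mts}. A master keeps a list of nodes whose subtrees remain to be searched. A worker takes one of them, searches depth first for at most $b$ steps, and puts the nodes remaining on its stack on the list. The search must later be restarted at each of these nodes, and in applications such as vertex enumeration one restart costs as much as many ordinary steps.

Avis and Devroye (2017) counted the restarts when the input is a critical Galton-Watson tree with offspring variance $\sigma^2$, conditioned to have $n$ nodes. For large $b$ there are about $\sigma n\sqrt{\pi/(8b)}$ of them. This is far more than the budget alone requires. A tree of bounded degree that is known in advance can be cut into $O(n/b)$ connected parts of at most $b$ nodes, by repeatedly removing a subtree whose size is of order $b$. The loss arises because a worker that runs out of budget has about $\sqrt b$ nodes on its stack. Most of their subtrees are tiny, but the worker does not know which.

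The only way to find out is to search them. If one of them then turns out to be large, the worker has a choice. It can keep what it has done and return many nodes, or it can discard that work and return one node. Ordinary budgeting always does the first. In this paper we ask what the second option is worth: \emph{if a restart costs $r$ steps and work may be repeated, what is the smallest possible overhead?}

We answer this question for bounded offspring distributions, in the limit where first $n$ and then $b/r$ tend to infinity. Without repeated work no strategy improves on the count of Avis and Devroye. With it, the overhead per node falls, in the range $\ln b\ll r\ll b$,
\[
\text{from}\quad \sigma r\sqrt{\frac{\pi}{8b}}\qquad\text{to}\qquad\sqrt{\frac{\pi r}{2b\ln(b/r)}},
\]
and it can fall no further. The lower bound allows any search order, randomization, and unlimited communication between workers. The algorithm that attains it uses the usual master, and each job is still a single node. As a consequence, for any fixed $w>0$, repeating at most $wn$ steps reduces the number of restarts from order $n/\sqrt b$ to order $n/b$.

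The closest earlier idea is the pruning option described by Avis and Jordan (2017), which inspects a node before returning it so that leaves and paths are not put on the list. The probes used below extend this inspection. Bodini, Coti and David (2016) avoid short tasks in the parallel generation of Galton-Watson trees by passing several nodes to a new thread at once. In our setting each of those nodes would need its own restart. Worst case bounds on the number of transfers in parallel tree computations were given by Wu and Kung (1991) and, for work stealing, by Blumofe and Leiserson (1999). Das, Dereniowski and Uzna\'nski (2017) study the exploration of a tree by trips of bounded length that all begin and end at the root, and show that depth first search is within a constant factor of optimal. We know of no earlier analysis of repeated work in budgeted search.

Section 2 defines the strategies we allow and gives the algorithm. Section 3 contains the probabilistic model and the statement of our results. Section 4 collects some facts about random walks, which are used in Section 5 to prove the lower and upper bounds. In Section 6 we discuss idle time and the limitations of the analysis.

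\section{Budgeted tree search with discards}

We are given the root of a finite ordered tree in which no node has more than $\Delta$ children. To \emph{evaluate} a node takes one unit of time and reveals its children. The job list initially contains the root. A \emph{job} with budget $b$ removes a node $v$ from the list and proceeds as follows.
\begin{enumerate}
\item It evaluates a set $S$ of at most $b$ nodes, one at a time. The first is $v$, and each later one is a child of a node that this job has already evaluated.
\item It outputs a connected set $A$ with $v\in A\subseteq S$. The nodes of $S\setminus A$ are \emph{discarded}.
\item It \emph{returns} to the list every node that is not in $A$ but whose parent is.
\end{enumerate}
Jobs that run at the same time work in disjoint subtrees, and every node is output exactly once. For a tree with $n$ nodes let $R_n$ be the number of returned nodes and let $W_n$ be the sum of $|S\setminus A|$ over all jobs. There are $n+W_n$ evaluations in all. If a restart costs $r\ge1$ units, the \emph{overhead} is
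\[
W_n+rR_n .
\]

A \emph{strategy} decides which job moves next and what that move is. It may use everything revealed so far to any job, independent random bits, and the size and distribution of the input tree. \emph{Plain budgeting} is the strategy studied by Avis and Devroye: $A=S$ consists of the first $b$ nodes in preorder of the subtree of $v$, or of the whole subtree if it is smaller.

For example, suppose that the root $0$ has children $1,2$, that node $2$ has children $3,4,5$, and that there are no other nodes. With $b=4$, plain budgeting outputs $0,1,2,3$ and returns $4,5$, so its overhead is $2r$. A job could instead evaluate $0,1,2$, output $0,1$ and return $2$. One more job finishes the search and the overhead is $r+1$.

Our algorithm is built from \emph{probes}, shown as Algorithm 1. A probe is a depth first search from a node $u$ whose output is held back. If it is abandoned after $t$ evaluations with $k$ nodes on its stack, then returning $u$ disposes of these $k$ nodes for a cost of $r+t$. We fix a price $\kappa$ per node and call the probe \emph{cheap} if $r+t\le\kappa k$. Children are always pushed in reverse order, so that nodes are evaluated in preorder.

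\begin{algorithm}[htb]
\caption{A probe of at most $a$ evaluations}
\begin{algorithmic}[1]
\Procedure{probe}{$u,a$}
\State $S'\gets\emptyset$, \quad $V'\gets$ a stack containing $u$
\While{$V'\neq\emptyset$ \textbf{and} $|S'|<a$ \textbf{and} $r+|S'|>\kappa|V'|$}
\State pop a node from $V'$, evaluate it, add it to $S'$, push its children on $V'$
\EndWhile
\State \Return $(S',V')$
\EndProcedure
\end{algorithmic}
\end{algorithm}

A job, shown as Algorithm 2, has three phases. The first is ordinary depth first search and uses most of the budget. The second empties the stack by abandoning cheap probes and keeping all others. The third is a safeguard for when the second runs out of time. It abandons every probe that does not finish, and shortens the probes if the budget is running low. The parameters will be chosen in Section 5. For now we require only that $c$ and $b_1$ are integers and that
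\[
0<\kappa<r,\qquad 1\le c\le b_1\le b_2\le b-c,\qquad 0<\gamma\le 1/2 .
\]

\begin{algorithm}[htb]
\caption{Budgeted depth first search with probes}
\begin{algorithmic}[1]
\Procedure{job}{$v$}
\State $\cnt\gets0$, \quad $V\gets$ a stack containing $v$
\While{$V\ne\emptyset$ \textbf{and} $\cnt<b_1$} \Comment{Phase 1}
\State pop a node from $V$, evaluate it, output it, push its children on $V$
\State $\cnt\gets\cnt+1$
\EndWhile
\While{$V\ne\emptyset$ \textbf{and} $\cnt<b_2$} \Comment{Phase 2}
\State $u\gets pop(V)$, \quad $(S',V')\gets\textsc{probe}(u,c)$, \quad $\cnt\gets\cnt+|S'|$
\State \textbf{if} $r+|S'|\le\kappa|V'|$ \textbf{then} mark $u$ \textbf{else} output $S'$ and push $V'$ on $V$
\EndWhile
\While{$V\ne\emptyset$} \Comment{Phase 3}
\State $y\gets(|V|+\sqrt b)/(b-\cnt)$, \quad $a\gets\min(c,\lfloor\gamma/y^2\rfloor)$
\State $u\gets pop(V)$, \quad $(S',V')\gets\textsc{probe}(u,a)$, \quad $\cnt\gets\cnt+|S'|$
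\State \textbf{if} $V'\ne\emptyset$ \textbf{then} mark $u$ \textbf{else} output $S'$
\EndWhile
\State return the marked nodes to the job list
\EndProcedure
\end{algorithmic}
\end{algorithm}

The jobs of a search form a \emph{job tree}, in which the parent of a job is the job that returned its start node. Its height measures how many jobs must be run one after another.

\begin{proposition}
On every finite tree, Algorithm 2 respects the budget $b$ and evaluates each node at most twice. Its job tree is no higher than that of plain budgeting with budget $b_1$.
\end{proposition}

\begin{proof}
Since $\kappa<r$, each probe of Phase 2 evaluates at least one node, and the phase ends with $\cnt<b_2+c\le b$. In Phase 3, if $s=b-\cnt$, then $a\le\gamma s^2/b\le s/2$. So $s$ stays positive.

When a node $u$ is returned, the nodes evaluated so far in its subtree are the first $t$ in preorder, for some $t\le c$. As $c\le b_1$, the job started at $u$ evaluates and outputs these in Phase 1. All its other evaluations are of new nodes.

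Finally, number the nodes in preorder. Let $v_0,\dots,v_j$ be the start nodes of a chain of jobs of Algorithm 2, where $v_0$ is the root. Then $v_{i+1}\ge v_i+b_1$. On the path from $v_0$ to $v_j$, plain budgeting with budget $b_1$ starts a chain of jobs at $u_0=v_0,u_1,\dots$, where $u_{i+1}$ is the first node of the path numbered at least $u_i+b_1$. By induction, $u_i$ exists and $u_i\le v_i$ for all $i\le j$.
\end{proof}

\section{The probabilistic model and the main result}

Let $\xi$ be an offspring distribution with $\E\{\xi\}=1$, variance $\sigma^2>0$ and bounded support. These assumptions hold throughout. From now on $\Delta\ge2$ is the largest value that $\xi$ takes with positive probability. Let $T$ be the Galton-Watson tree for $\xi$, let $N=|T|$, and let $T_n$ be $T$ conditioned on $N=n$. We consider only those $n$ for which $\PR\{N=n\}>0$. Put
\[
\mu_b=\E\{\min(N,b)\}.
\]
Avis and Devroye (2017, Theorem 1) showed that plain budgeting on $T_n$ has $R_n/n\to1/\mu_b$ in probability for fixed $b$, and that
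\begin{equation}\label{mu}
\mu_b\sim\sqrt{\frac{8b}{\pi\sigma^2}}\qquad\text{as } b\to\infty .
\end{equation}
Its overhead per node is thus $r/\mu_b$. This cannot be improved without discarding work.

\begin{proposition}
For fixed $b\ge1$ and $\epsilon>0$, every strategy on $T_n$ satisfies
\[
\PR\{W_n=0,\ R_n\le(1-\epsilon)n/\mu_b\}\to0\qquad\text{as } n\to\infty .
\]
\end{proposition}

To state the main result let
\[
\psi(\theta)=\ln\E\{e^{\theta(\xi-1)}\}.
\]
This function is strictly convex, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\sigma^2$. It tends to infinity in both directions, and $\psi(\theta)/\theta\to\Delta-1$ as $\theta\to\infty$. For $x>0$ define $K(x)=\theta/x$, where $\theta$ is the positive solution of $\psi(\theta)=x$. Then $K(x)$ is decreasing, $xK(x)$ is increasing, and
\begin{equation}\label{K}
K(x)\sim\sqrt{\frac{2}{\sigma^2x}}\quad(x\to0),\qquad K(x)\to\frac1{\Delta-1}\quad(x\to\infty).
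\end{equation}
For $1\le r<b$ put
\[
\lambda=\frac12\ln\frac br,\qquad \omega(b,r)=\frac{K(\lambda/r)}{\mu_b}.
\]

\begin{theorem}
Let $\xi$ have mean one, positive variance and bounded support. For every $\epsilon>0$ there is an $M$ such that, for all fixed $r\ge1$ and $b\ge Mr$, the following hold on $T_n$ as $n\to\infty$.
\begin{itemize}
\item[(a)] Every strategy satisfies $\PR\{W_n+rR_n\ge(1-\epsilon)\,\omega(b,r)\,n\}\to1$.
\item[(b)] Algorithm 2, with parameters that do not depend on $n$, satisfies
\[
\PR\{W_n+rR_n\le(1+\epsilon)\,\omega(b,r)\,n\}\to1 .
\]
\end{itemize}
Moreover, as $b/r\to\infty$,
\begin{equation}\label{omega}
\omega(b,r)\sim
\begin{cases}
\sqrt{\dfrac{\pi r}{2b\ln(b/r)}} & \text{if } r/\ln(b/r)\to\infty,\\[3ex]
\dfrac{1}{(\Delta-1)\mu_b} & \text{if } r/\ln(b/r)\to0 .
\end{cases}
\end{equation}
\end{theorem}

Formula (\ref{omega}) is immediate from (\ref{mu}) and (\ref{K}). In its first range the gain over plain budgeting is a factor of about $(\sigma/2)\sqrt{r\ln(b/r)}$. In its second range the optimal overhead does not depend on $r$ to first order. The theorem also determines how many restarts are needed when the amount of repeated work is prescribed.

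\begin{corollary}
For $\xi$ as above and every $\epsilon>0$ there is an $M$ such that the following holds for all fixed $b$ and $w$ with $M/\sqrt b\le w\le1/M$. Put
\[
\nu=\frac{\pi}{16\,b\,w\ln(1/w)} .
\]
As $n\to\infty$, every strategy has $\PR\{W_n\le wn,\ R_n\le(1-\epsilon)\nu n\}\to0$, while Algorithm 2 with suitable parameters has $\PR\{W_n\le wn,\ R_n\le(1+\epsilon)\nu n\}\to1$.
\end{corollary}

Here is an informal reason for the shape of $\omega$. The number of discovered but unevaluated nodes is a martingale, and because of this the jobs must leave at least about $n/\mu_b$ such nodes behind in total. Only the price paid for each can be lowered. A probe that survives for $r$ steps has about $\sqrt r$ nodes on its stack, which gives a price of order $\sqrt r$. A long job needs about $\sqrt{b/r}$ such probes to clear its stack, but it has time for about $b/r$. It can therefore select the best fraction $\sqrt{r/b}=e^{-\lambda}$ of them. The resulting price is set by a large deviation rate, as in the law of large numbers of Erd\H{o}s and R\'enyi (1970).

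\section{Preliminary results: fresh nodes and random walks}

All expectations will be computed on the unconditional tree $T$. A strategy designed for $T_n$ can be run on $T$ by switching to plain budgeting if it meets a situation that is impossible in $T_n$. Given $N=n$, this run has the law of the original run on $T_n$. The following lemma transfers our estimates.

\begin{lemma}\label{transfer}
Let $Y_0=0,Y_1,\dots,Y_n$ be a supermartingale defined on the same probability space as $T$, with $|Y_{i+1}-Y_i|\le B$. It may depend on $n$, but $B$ may not. Then, for every $\delta>0$, $\PR\{Y_n\ge\delta n\mid N=n\}\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The inequality of Azuma (1967), applied to the martingale part of $Y$, gives $\PR\{Y_n\ge\delta n\}\le\exp(-\delta^2n/(8B^2))$. On the other hand $\PR\{N=n\}\sim d/(\sigma\sqrt{2\pi}\,n^{3/2})$, where $d$ is the span of $\xi$ (Kolchin, 1986).
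\end{proof}

Call a node \emph{fresh} if it has been discovered but never evaluated. At any stage of a search of $T$, given the past, the subtrees of the fresh nodes are independent copies of $T$. Suppose that we start from $k$ fresh nodes and evaluate fresh nodes in their subtrees, in any order that depends only on the past. After $t$ evaluations the number of fresh nodes in these subtrees is
\[
Q(t)=k+X_1+\dots+X_t,
\]
where the $X_i$ are independent copies of $X=\xi-1$. With $N_1,N_2,\dots$ independent copies of $N$, define
\[
m(s,k)=\E\{\min(s,N_1+\dots+N_k)\}
\]
for integers $s,k\ge0$. Conditioning on the first evaluation gives
\begin{equation}\label{rec}
m(s,k)=1+\E\{m(s-1,k+X)\},\qquad s,k\ge1 .
\end{equation}
If such a search is stopped after $\tau\le b$ evaluations, where $\tau$ is a stopping time, then Wald's identities give
\begin{equation}\label{wald}
\E\{Q(\tau)\}=k,\qquad \E\{Q(\tau)^2\}=k^2+\sigma^2\E\{\tau\}\le k^2+\sigma^2m(b,k).
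\end{equation}

Note that $\mu_s/s$ is nonincreasing. By (\ref{mu}) there is a constant $C_0\ge1$ such that, for all integers $s\ge0$,
\begin{equation}\label{C0}
\mu_s\le C_0\sqrt s,\qquad \PR\{N>s\}\le\frac{\mu_{s+1}}{s+1}\le\frac{C_0}{\sqrt{s+1}} .
\end{equation}

\begin{lemma}\label{m}
For all $s\ge1$ and $k\ge0$, we have $k\mu_s-C_0^2k^2\le m(s,k)\le k\mu_s$.
\end{lemma}

\begin{proof}
Put $y_i=\min(N_i,s)/s\in[0,1]$, so that $m(s,k)=s\,\E\{\min(1,\sum y_i)\}$. The upper bound follows at once. For the lower bound, take expectations in
\[
\min\Big(1,\sum_i y_i\Big)\ge1-\prod_i(1-y_i)\ge\sum_iy_i-\sum_{i<j}y_iy_j
\]
and use $\mu_s^2/s\le C_0^2$.
\end{proof}

\section{Proof of Theorem 1}

We may assume that $\epsilon<1$. By (\ref{K}) we can fix $\Lambda$ with
\begin{equation}\label{Lambda}
K(\Lambda)\le\frac{1+\epsilon/3}{\Delta-1}.
\end{equation}
The \emph{main case} is $\lambda\le\Lambda r$. The remaining case is easier and is treated at the end of each half of the proof. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $\xi$ and $\Lambda$. By the choice of $M$ we may take $\lambda$, and hence $b$, as large as we wish. We often use the identity $\sqrt{r/b}=e^{-\lambda}$.

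In the main case we choose a number $\ell=\lambda+O(\ln\lambda)$, slightly above $\lambda$ for the lower bound and slightly below it for the upper bound. We then define $\theta>0$ and $\kappa$ by
\begin{equation}\label{theta}
\psi(\theta)=\frac\ell r,\qquad \kappa=K(\ell/r)=\frac{\theta}{\psi(\theta)} .
\end{equation}
Since $\psi(\theta)\le2\Lambda$, and $\psi''\asymp1$ on bounded intervals,
\begin{equation}\label{scales}
\theta=O(1),\qquad\theta^2\asymp\psi(\theta)\asymp\frac\lambda r,\qquad\kappa\asymp\sqrt{\frac r\lambda}.
\end{equation}
The monotonicity of $K(x)$ and $xK(x)$ shows that $\kappa/K(\lambda/r)$ lies between $1$ and $\lambda/\ell$. Hence
\begin{equation}\label{close}
\frac{\kappa}{\mu_b}=\Big(1+O\Big(\frac{\ln\lambda}{\lambda}\Big)\Big)\,\omega(b,r).
\end{equation}

\subsection{The lower bound}

Fix a strategy. We divide the evaluated nodes into \emph{pieces}. When a job evaluates a fresh node $x$, we add $x$ to the piece of its parent if the parent was first evaluated by the same job. Otherwise $x$ is the root of a new piece. If a piece has root $x$, then it consists of all the nodes that its job has evaluated in the subtree of $x$. Indeed, none of these was evaluated before $x$, and no other job enters that subtree while this job runs. In particular, different pieces of one job lie in disjoint subtrees.

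For a piece $P$, let $\partial P$ be the set of nodes outside $P$ whose parent is in $P$. Put $f_P=|P|\le b$ and $k_P=|\partial P|$. An evaluation of a fresh node changes one pair $(f_P,k_P)=(f,k)$, having $f<b$ and $k\ge1$, into $(f+1,k+X)$. Here a new piece is regarded as starting from $(0,1)$. Which piece changes is known before $X$ is revealed.

We follow three sums over the pieces, called $H$, $F$ and $D$. Time is measured in evaluations of fresh nodes, and \emph{drift} means the expected increment given the past and the choice of the next job and node. The increments of these sums are bounded in terms of $\xi$, $b$ and $r$. We apply Lemma \ref{transfer} to each sum, or its negative, after subtracting a bound on the accumulated drift and freezing the process when the search ends. The first two sums are
\[
H=\sum_Ph(f_P,k_P),\qquad F=\sum_P\frac{k_P^4}{f_P},\qquad\text{where}\quad h(f,k)=k\mu_b-m(b-f,k).
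\]
Since $m(b-f,k)\ge m(b,k)-f$, Lemma \ref{m} gives
\begin{equation}\label{h}
h(f,k)\le k\mu_b,\qquad h(f,k)\le f+C_0^2k^2 .
\end{equation}
The bound on $F$ below is an elementary relative of the ratio inequalities of Fefferman, Gundy, Silverstein and Stein (1982).

\begin{lemma}\label{HF}
There is a constant $C_1$, depending only on $\xi$, such that for all fixed $b\ge1$ and $\delta>0$, at the end of the search of $T_n$, we have $H\ge(1-\delta)n$ and $F\le C_1n$ with probability tending to one.
\end{lemma}

\begin{proof}
We have $h(0,1)=0$, and (\ref{rec}) gives $\E\{h(f+1,k+X)\}=h(f,k)+1$. So $H$ has drift one.

When a new piece is started, $F$ has drift $\E\{\xi^4\}$. Otherwise we use $\E\{(k+X)^4\}\le k^4+Ck^2$, which holds for all $k\ge1$ and some constant $C$ because $\E\{X\}=0$. With $z=k^2/(f+1)$, the drift of $F$ is at most
\[
\frac{k^4+Ck^2}{f+1}-\frac{k^4}{f}=\frac{Ck^2}{f+1}-\frac{k^4}{f(f+1)}\le Cz-z^2\le\frac{C^2}4 .
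\]
Both claims now follow from Lemma \ref{transfer}.
\end{proof}

\begin{proof}[Proof of Proposition 2]
If $W_n=0$, the pieces are exactly the sets output by the jobs. Then $R_n=\sum_Pk_P\ge H/\mu_b$ by (\ref{h}), and Lemma \ref{HF} applies.
\end{proof}

The third sum limits what a job can gain by choosing its output with hindsight. Assume the main case, take $\ell=\lambda+2\ln\lambda$, and define $\theta$ and $\kappa$ by (\ref{theta}). Let $\eta>0$ solve $\psi(-\eta)=\psi(\theta)$. Then $\eta=O(1)$, and so $\eta\asymp\theta$.

The following quantities are defined relative to a piece $P$. For $u\in P\cup\partial P$, let $f_u$ and $k_u$ be the numbers of nodes of $P$ and of $\partial P$ in the subtree of $u$. Thus $(f_u,k_u)=(0,1)$ for $u\in\partial P$. Put
\[
Z_u=\theta k_u-\psi(\theta)f_u,\qquad G_u=\max(e^{Z_u}-1,0),\qquad U_u=\big(e^{\theta k_u}-e^{-\eta k_u}\big)e^{-\psi(\theta)f_u},
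\]
and observe that $G_u\le U_u$. For $x_1,\dots,x_j\ge0$ let
\[
\Gamma(x_1,\dots,x_j)=\prod_i(1+x_i)-1-\sum_ix_i .
\]
This is the sum of all products of two or more distinct variables. It is nonnegative, and it is nondecreasing and affine in each variable. For $v\in P$ let $\Gamma_v$ be its value at the numbers $U_u$, where $u$ runs over the children of $v$. Define
\[
D_P=\sum_{v\in P}\Gamma_v,\qquad D=\sum_PD_P .
\]

\begin{lemma}\label{D}
There is a constant $C_2$ such that, at the end of the search of $T_n$, we have $D\le C_2\theta^2n$ with probability tending to one.
\end{lemma}

\begin{proof}
Suppose that a fresh node $x$ is added to $P$. An existing term $\Gamma_v$ changes only if $v\in P$ is a proper ancestor of $x$. In that case exactly one of its arguments changes, namely $U_u$ for the child $u$ of $v$ whose subtree contains $x$. The pair $(f_u,k_u)$ becomes $(f_u+1,k_u+X)$. As
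\[
\E\{e^{\theta X}\}=\E\{e^{-\eta X}\}=e^{\psi(\theta)},
\]
the expected change of $U_u$ is zero, and so is that of $\Gamma_v$. The drift of $D$ is therefore the expected value of the new term $\Gamma_x$. This term has at most $\Delta$ arguments, each equal to $e^\theta-e^{-\eta}=O(\theta)$, so it is $O(\theta^2)$. Apply Lemma \ref{transfer} with $\delta=\theta^2$.
\end{proof}

\begin{lemma}\label{cut}
Let $\mathcal R\subseteq P\cup\partial P$ be a set of nodes whose subtrees are disjoint and cover $\partial P$. Then
\begin{equation}\label{charge}
\sum_{u\in\mathcal R}(r+f_u)\ge\kappa'k_P-\beta D_P,
\end{equation}
where $\kappa'=\kappa\big(1-e^{-\ell}(e^\theta-1)/\theta\big)$ and $\beta=e^{-\ell}/\psi(\theta)$.
\end{lemma}

\begin{proof}
Let $v\in P$ and let $u$ run over its children. Since $Z_v\le\sum_uZ_u$, we have $1+G_v\le\prod_u(1+G_u)$. As $G_u\le U_u$, this gives $G_v\le\sum_uG_u+\Gamma_v$. Apply this repeatedly, starting at the nodes of $\mathcal R$ and ending at $\partial P$, to obtain
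\[
\sum_{u\in\mathcal R}G_u\le(e^\theta-1)k_P+D_P .
\]
Next, $Z_u-\ell\le e^{-\ell}G_u$. This is trivial if $Z_u\le\ell$, and otherwise follows from $e^{-\ell}G_u\ge e^{Z_u-\ell}-1$. Using $r\psi(\theta)=\ell$ we get
\[
\psi(\theta)(r+f_u)=\theta k_u-(Z_u-\ell)\ge\theta k_u-e^{-\ell}G_u .
\]
Sum over $u\in\mathcal R$, note that $\sum_{u\in\mathcal R}k_u=k_P$, and divide by $\psi(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem 1(a)]
First assume the main case and put $\rho=\kappa'/\mu_b$. By (\ref{mu}) and (\ref{scales}), $\rho\asymp e^{-\lambda}/\sqrt\lambda$, so we may assume that $\rho\le1/2$. We charge to each piece $P$ a part of the overhead of the job that created it.

Suppose that this job outputs the root of $P$. Let $\mathcal R$ be the set of nodes that it returns in the subtree of that root. These nodes lie in $P\cup\partial P$, and their subtrees are disjoint and cover $\partial P$. Each $u\in\mathcal R$ accounts for one restart and $f_u$ discarded evaluations. We charge $\sum_{u\in\mathcal R}(r+f_u)$, which by (\ref{charge}) and (\ref{h}) is at least $\rho h(f_P,k_P)-\beta D_P$.

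If the job does not output the root of $P$, then it discards all of $P$, and we charge $f_P$. By (\ref{h}) and the inequality between the arithmetic and geometric means,
\[
\rho h(f_P,k_P)\le\frac{f_P}2+C_0^2\rho k_P^2\le f_P+C_0^4\rho^2\,\frac{k_P^4}{f_P}.
\]

No restart and no discarded evaluation is charged twice. Therefore
\begin{equation}\label{total}
W_n+rR_n\ge\rho H-C_0^4\rho^2F-\beta D .
\end{equation}
We have $\beta\theta^2=O(e^{-\ell})=O(e^{-\lambda}\lambda^{-2})=O(\rho/\lambda)$. By Lemma \ref{HF} with $\delta=1/\lambda$ and Lemma \ref{D}, the right side of (\ref{total}) is at least $(1-O(1/\lambda))\rho n$ with probability tending to one. Since $\kappa'=(1-O(e^{-\ell}))\kappa$, the claim follows from (\ref{close}).

Now let $\lambda>\Lambda r$. We always have $k_u\le1+(\Delta-1)f_u\le(\Delta-1)(r+f_u)$. So (\ref{charge}) holds with $\kappa'=1/(\Delta-1)$ and without the term in $D_P$. The same charging argument, with $\rho=\kappa'/\mu_b=O(b^{-1/2})$, gives (\ref{total}) without the term in $D$. The overhead is again at least $(1-O(1/\lambda))\rho n$ with probability tending to one, and $\rho\ge\omega(b,r)/(1+\epsilon/3)$ by (\ref{Lambda}).
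\end{proof}

\subsection{The upper bound}

Assume the main case. Now take $\ell=\lambda-4\ln\lambda$ and define $\theta$ and $\kappa$ by (\ref{theta}). Put
\[
I=\theta\psi'(\theta)-\psi(\theta)=\int_0^\theta s\,\psi''(s)\,ds\asymp\theta^2 .
\]
The remaining parameters of Algorithm 2 are
\[
c=\Big\lceil\frac{2\ell}{I}\Big\rceil,\qquad b_1=\Big\lfloor\Big(1-\frac3\lambda\Big)b\Big\rfloor,\qquad b_2=\Big(1-\frac2\lambda\Big)b,\qquad\gamma=\frac1{4C_0^2}.
\]
By (\ref{scales}), $c\asymp r$. For large $\lambda$ we therefore have $c\le b/\lambda$, and also $\kappa=r\theta/\ell<r$. The requirements of Section 2 are met, and Phase 3 begins with $b-\cnt\ge b/\lambda$.

The \emph{cost} of a probe that is abandoned after $t$ evaluations is $r+t$. Other probes cost nothing. The overhead is the sum of all costs. By the proof of Proposition 1 every probe starts at a fresh node. Its stack size is thus a random walk $Q$ started at $1$, and we write $\tau$ for its number of evaluations. The next lemma uses the exponential change of measure of sequential analysis (Wald, 1947).

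\begin{lemma}\label{cheap}
For a probe with limit $a=c$, let $\alpha=\E\{Q(\tau)\mathbf 1_{[\text{the probe ends cheap}]}\}$. Then $\alpha\ge e^{-\ell}$ for large $\lambda$.
\end{lemma}

\begin{proof}
Continue the walk $Q$ up to time $c$ and put $Z(t)=\theta Q(t)-\psi(\theta)t$. The condition $r+t\le\kappa Q(t)$ is equivalent to $Z(t)\ge\ell$. Let $\widetilde\PR$ have density $e^{Z(c)-\theta}$ with respect to $\PR$. Under $\widetilde\PR$ the steps of $Q$ are independent, with mean $\psi'(\theta)$ and variance $\psi''(\theta)$, and $\widetilde\E\{e^{-\theta X}\}=e^{-\psi(\theta)}\le1$. So $e^{-\theta Q(t)}$ is a supermartingale, and
\[
\widetilde\PR\{Q(t)>0\text{ for all }t\le c\}\ge1-e^{-\theta}.
\]
Under $\widetilde\PR$, the variable $Z(c)$ has mean $\theta+cI\ge2\ell$ and variance $c\theta^2\psi''(\theta)=O(\lambda)$. By Chebyshev's inequality, $\widetilde\PR\{Z(c)\ge\ell\}\ge1/2$.

Both events are increasing in the steps. Increasing events of independent variables are positively correlated (Harris, 1960), so they occur together with $\widetilde\PR$-probability at least $(1-e^{-\theta})/2$. In that case the probe ends cheap. Whenever it ends cheap, $Q(\tau)\ge\ell/\theta$ and $Z(\tau)\le\ell+\theta\Delta$. Changing the measure back at time $\tau$ gives
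\[
\alpha\ge\frac\ell\theta\;e^{-\ell-\theta\Delta}\;\frac{1-e^{-\theta}}2 .
\]
As $\theta=O(1)$, this exceeds $e^{-\ell}$ when $\ell$ is large.
\end{proof}

\begin{lemma}\label{three}
If Phase 3 begins with $q$ nodes on the stack, then its expected cost, given the past, is $O(q\sqrt r+\lambda rq^2/b)$.
\end{lemma}

\begin{proof}
The phase has exactly $q$ rounds. Consider one with $|V|=j$ and $b-\cnt=s$, so that $y=(j+\sqrt b)/s$. We have $\tau\le a\le s/2$, and $\E\{\tau\}\le\mu_a\le C_0\sqrt\gamma/y=1/(2y)$. The next value $y'$ of $y$ satisfies
\[
\E\{y'\}=\E\Big\{\frac{j-1+\sqrt b}{s-\tau}\Big\}\le\frac{j-1+\sqrt b}{s}\Big(1+\frac{2\E\{\tau\}}s\Big)\le\frac{j-1+\sqrt b}{s}\Big(1+\frac1{j+\sqrt b}\Big)\le y .
\]
So in every round the expected value of $y$ is at most its initial value, which is at most $\lambda(q+\sqrt b)/b$.

A probe that ends cheap costs at most $\kappa Q(\tau)$, and by (\ref{wald}) this contributes at most $\kappa$ to the expected cost of the round. Any other abandoned probe costs at most $r+c$, and its subtree has more than $a$ nodes. Since $a+1\ge\min(c,\gamma/y^2)$, this has probability $O(c^{-1/2}+y)$ by (\ref{C0}). Given $y$, the round thus has expected cost $O(\sqrt r+ry)$. Sum over the rounds and use $\lambda r/\sqrt b=\lambda e^{-\lambda}\sqrt r\le\sqrt r$.
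\end{proof}

What a job of Algorithm 2 does depends only on the subtree of its start node. We may therefore run the jobs one after another. When a job starts, the first $t\le c$ nodes of its subtree in preorder have been evaluated by an abandoned probe, and the subtree contains $k\ge1$ fresh nodes. For the first job, $t=0$ and $k=1$. Since a probe stops as soon as it is cheap,
\begin{equation}\label{k}
k\le\frac{r+c}{\kappa}+\Delta=O(\sqrt{r\lambda})=O(\sqrt b/\lambda).
\end{equation}

\begin{lemma}\label{job}
Given the past, such a job evaluates at least $(1-O(1/\lambda))k\mu_b$ fresh nodes in expectation, and its expected cost is at most $(1+O(1/\lambda))\kappa k$.
\end{lemma}

\begin{proof}
Put $s=b_1-t\ge(1-5/\lambda)b$. The expected number of fresh nodes evaluated in Phase 1 is
\[
m(s,k)\ge k\mu_s-C_0^2k^2\ge(s/b)k\mu_b-C_0^2k^2 .
\]
The first claim follows from (\ref{k}) and (\ref{mu}).

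Let $Q^*$ be the number of fresh nodes in the subtree at the end of Phase 2. It counts the $q$ nodes still on $V$ and the nodes left on the stacks of abandoned probes. By (\ref{wald}), Lemma \ref{m} and (\ref{k}),
\[
\E\{Q^*\}=k,\qquad\E\{q^2\}\le\E\{(Q^*)^2\}=O(k\sqrt b).
\]
Every probe abandoned in Phase 2 is cheap. So this phase costs at most $\kappa Q^*$, which has mean $\kappa k$.

It remains to bound the cost of Phase 3. By (\ref{wald}), the mean of $|V|$ at the end of Phase 1 is $k$. A probe of Phase 2 changes $|V|$ by $Q(\tau)\mathbf 1_{[\text{not cheap}]}-1$, which has conditional mean $-\alpha$. If Phase 2 has $J\le b$ probes, then optional stopping gives $0\le\E\{q\}=k-\alpha\E\{J\}$. By Lemma \ref{cheap}, the expected number of evaluations in Phase 2 is at most
\[
\mu_c\E\{J\}\le\mu_c\,k\,e^{\ell}=O\big(k\sqrt r\,e^\lambda\lambda^{-4}\big)=O\big(k\sqrt b\,\lambda^{-4}\big).
\]
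If $q>0$, then Phase 2 made at least $b_2-b_1\ge b/\lambda$ evaluations. Markov's inequality gives $\PR\{q>0\}=O(k\lambda^{-3}/\sqrt b)$, and by the Cauchy-Schwarz inequality,
\[
\E\{q\}\le\sqrt{\E\{q^2\}\,\PR\{q>0\}}=O(k\lambda^{-3/2}).
\]
By Lemma \ref{three} and (\ref{scales}), the expected cost of Phase 3 is
\[
O\big(k\sqrt r\,\lambda^{-3/2}+k\sqrt r\,\lambda e^{-\lambda}\big)=O(\kappa k/\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 1(b)]
In the main case, Lemma \ref{job} provides a number $\rho=(1+O(1/\lambda))\kappa/\mu_b$ such that the cost of a job, minus $\rho$ times the number of fresh nodes it evaluates, always has nonpositive conditional mean. Let $Y_i$ be the sum of these differences over the first $i$ jobs, frozen when the search ends. Its increments are bounded in terms of $\xi$, $b$ and $r$. If $N=n$ there are at most $n$ jobs, and $Y_n=W_n+rR_n-\rho n$. By Lemma \ref{transfer} and (\ref{close}), with probability tending to one the overhead is at most
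\[
\big(1+O(\ln\lambda/\lambda)\big)\,\omega(b,r)\,n\le(1+\epsilon/3)\,\omega(b,r)\,n .
\]

If $\lambda>\Lambda r$, define $r'>r$ by $r'e^{2\Lambda r'}=b$, and run the algorithm as if the restart cost were $r'$. The pair $(b,r')$ belongs to the main case, and $b/r'$ is large when $b$ is. By (\ref{Lambda}),
\[
\omega(b,r')=K(\Lambda)/\mu_b\le(1+\epsilon/3)\,\omega(b,r).
\]
Since $W_n+rR_n\le W_n+r'R_n$ and $(1+\epsilon/3)^2\le1+\epsilon$, the proof is complete.
\end{proof}

\subsection{Proof of Corollary 1}

Here $o(1)$ denotes a quantity that tends to zero as $M\to\infty$, uniformly over the allowed $b$ and $w$. Put $r=w/\nu=(16/\pi)\,bw^2\ln(1/w)$. Then $\ln(b/r)=(2+o(1))\ln(1/w)$, and $r/\ln(b/r)$ is of order $bw^2\ge M^2$. By (\ref{omega}), for each fixed $t>0$,
\[
\omega(b,t^2r)=(2t+o(1))\,w .
\]
Write $x=W_n/(wn)$ and $y=R_n/(\nu n)$. Theorem 1(a), with restart cost $t^2r$, says that every strategy satisfies
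\begin{equation}\label{line}
x+t^2y\ge2t-o(1)
\end{equation}
with probability tending to one. The case $t=1$ proves the first claim.

For the second, let $t_0=1/(1+\epsilon/2)$ and tune Algorithm 2 for restart cost $t_0^2r$. Then $x+t_0^2y\le2t_0+o(1)$ with probability tending to one. Subtracting this from (\ref{line}) at $t=t_0\pm\delta$ gives
\[
\frac2{2t_0+\delta}-o(1)\le y\le\frac2{2t_0-\delta}+o(1).
\]
Hence $y\le1/t_0+O(\delta)+o(1)$ and $x\le t_0+O(\delta)+o(1)$. For small $\delta$ and large $M$ we get $y\le1+\epsilon$ and $x\le1$. \hfill$\square$

\section{Discussion}

Restarts can always be saved by raising the budget, but this lengthens the jobs and leaves workers idle. Algorithm 2 keeps the budget, and Proposition 1 bounds its chains of jobs. Suppose that there are $p$ workers, none of which waits while the list is nonempty. The list scheduling argument of Graham (1969) bounds the running time by
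\[
\frac{n+W_n+rR_n}{p}+(b+r)(j+1),
\]
where $j$ is the height of the job tree. On every tree, $j$ is at most the height for plain budgeting with budget $b_1$, and $b_1\sim b$ as $b/r\to\infty$. So the second term is no worse than for plain budgeting with nearly the same budget, up to a factor $1+o(1)$. We have not attempted a finer analysis of idle time.

Our results are asymptotic and we have run no experiments. In the main case the relative error in the proof is $O(\ln\lambda/\lambda)$, which decays slowly, and the parameters of Section 5 are not intended for budgets of a few thousand. Most of the gain does not depend on them. If Phase 2 is omitted, then (\ref{wald}) and Lemma \ref{three} bound the expected cost of a job by $O(k\sqrt r)$. In the main case this already gives an overhead of $O(\sqrt{r/b})$ per node, against order $r/\sqrt b$ for plain budgeting. Phase 2 supplies the logarithm and the constant.

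The lower bound depends on the rule that a job starts from one node and reaches any other node only by evaluating its parent. It does not apply to systems in which a whole stack can be transferred and resumed for the price of one restart. We have also assumed bounded degrees, as the adjacency oracle of Avis and Devroye does. A single node of very large degree can make a probe cheap, so heavy tails may well change the answer. We leave open what the optimal overhead is when only a finite variance is assumed.

\section{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

D.~Avis and L.~Devroye, ``An analysis of budgeted parallel search on conditional Galton-Watson trees,'' arXiv:1703.10731, 2017.

D.~Avis and C.~Jordan, ``\emph{mplrs}: a scalable parallel vertex/facet enumeration code,'' arXiv:1511.06487, 2015.

D.~Avis and C.~Jordan, ``\emph{mts}: a light framework for parallelizing tree search codes,'' arXiv:1709.07605, 2017.

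K.~Azuma, ``Weighted sums of certain dependent random variables,'' \textsl{T\^ohoku Mathematical Journal}, vol.~19, pp.~357--367, 1967.

R.~D.~Blumofe and C.~E.~Leiserson, ``Scheduling multithreaded computations by work stealing,'' \textsl{Journal of the ACM}, vol.~46, pp.~720--748, 1999.

O.~Bodini, C.~Coti and J.~David, ``Parallel Galton Watson process,'' arXiv:1606.06629, 2016.

S.~Das, D.~Dereniowski and P.~Uzna\'nski, ``Energy constrained depth first search,'' arXiv:1709.10146, 2017.

P.~Erd\H{o}s and A.~R\'enyi, ``On a new law of large numbers,'' \textsl{Journal d'Analyse Math\'ematique}, vol.~23, pp.~103--111, 1970.

R.~Fefferman, R.~Gundy, M.~Silverstein and E.~M.~Stein, ``Inequalities for ratios of functionals of harmonic functions,'' \textsl{Proceedings of the National Academy of Sciences}, vol.~79, pp.~7958--7960, 1982.

R.~L.~Graham, ``Bounds on multiprocessing timing anomalies,'' \textsl{SIAM Journal on Applied Mathematics}, vol.~17, pp.~416--429, 1969.

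T.~E.~Harris, ``A lower bound for the critical probability in a certain percolation process,'' \textsl{Proceedings of the Cambridge Philosophical Society}, vol.~56, pp.~13--20, 1960.

V.~F.~Kolchin, \textsl{Random Mappings}, Optimization Software Inc., New York, 1986.

A.~Wald, \textsl{Sequential Analysis}, Wiley, New York, 1947.

I-C.~Wu and H.~T.~Kung, ``Communication complexity for parallel divide-and-conquer,'' in: \textsl{Proceedings of the 32nd Annual Symposium on Foundations of Computer Science}, pp.~151--162, 1991.

\endgroup

\end{document}
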